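\documentclass{article}
\usepackage{times,latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{Bounding the Regret of Growing Expert Ensembles with a Single Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A forecaster facing a non-stationary time series may need to keep adding
  models to its ensemble.  Shalizi, Jacobs, Klinkner and Clauset showed that a
  version of the ``fixed shares'' algorithm can do so with low tracking regret.
  Their proof, like those of its later generalizations, passes through a second
  forecaster which weights whole sequences of experts.  We prove their bound,
  with the same constants, by following one number: the share of weight held by
  the expert the comparison sequence is currently using.  The argument pares
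  down direct analyses known for fixed ensembles to one Taylor expansion and one
  telescoping sum, and invokes no lemmas.  We also show that its one analytic
  inequality can be recovered from the bound itself.
\end{abstract}

\section{Introduction}

Many time series change their character as they unfold, so that a model fitted
to one stretch of data is a poor guide to the next.  A natural response is to
keep several models, or ``experts'', and try to do almost as well as the best
way of switching among them.  The fixed shares forecaster \cite{HW} achieves
this for experts chosen in advance.  Shalizi, Jacobs, Klinkner and Clauset
\cite{SJKC} let newly fitted experts join as time goes on, and their main result
\cite[Theorem 2]{SJKC} bounds the regret of the resulting forecaster.

Their proof has four stages.  It builds a prior on sequences of experts, and
shows by induction that exponential weighting of sequences reproduces the fixed
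shares weights.  It then imports a regret bound for exponential weighting, which
rests on Hoeffding's lemma.  Finally, it estimates the prior weight of the
comparison sequence, epoch by epoch.  Later generalizations \cite{MM,Hu} also
work with weights on sequences.

For fixed ensembles it has long been known that one can argue from the
algorithm's own weights \cite{HW,BW,CGLS,AKCV}.  We take that route, and keep
only one quantity, the logarithm of the share held by the comparison sequence's
current expert.  Regret pushes this quantity up, while sharing and switching
pull it down by bounded amounts.  It starts at zero and can never be positive,
which gives the theorem.  The arrival of a new expert needs no separate
treatment.

\S\ref{sec:setting} gives the notation.  \S\ref{sec:growing} recalls the
forecaster, and \S\ref{sec:bounds} holds the entire proof.
\S\ref{sec:example}, which the proof does not use, gives an example showing that
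the analytic step cannot be weakened.  \S\ref{sec:discussion} says what is
borrowed from earlier work and what has been removed.

\section{Setting and Notation}
\label{sec:setting}

In round $t=1,\ldots,n$, each available expert $i$ offers a forecast $f_{i,t}$
in a convex set $\mathcal{D}$, the forecaster chooses
$\hat p_t\in\mathcal{D}$, and an outcome $y_t$ is revealed.  Outcomes and expert
forecasts are arbitrary.  The loss $\ell$ takes values in $[0,1]$ and is convex
in its first argument; these standard hypotheses are implicit in
\cite{SJKC}.\footnote{Convexity is used only to bound the forecaster's loss by
the weighted mean of the experts' losses.  A forecaster which draws an expert at
random according to the weights has that mean as its conditional expected loss,
so the bounds hold for these expected losses without convexity.}

Write $\ell_{i,t}=\ell(f_{i,t},y_t)$.  The {\bf tracking regret} against a
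sequence of experts $i_1^n=(i_1,\ldots,i_n)$ is
\begin{equation}
  R(i_1^n)=\sum_{t=1}^n r_t, \qquad r_t=\ell(\hat p_t,y_t)-\ell_{i_t,t}.
\end{equation}
The {\bf size} $\sigma(i_1^n)$ counts the rounds $t<n$ with $i_{t+1}\neq i_t$.

\section{The Growing Ensemble Forecaster}
\label{sec:growing}

\subsection{The Growing Ensemble}

At the end of round $t$ the ensemble consists of experts $1,\ldots,q_t$, where
$1=q_0\leq q_1\leq\cdots$.  In \cite{SJKC}, $q_t=1+\lfloor t/\tau\rfloor$ for an
epoch length $\tau$, but any schedule will do.  The experts available in round
$t$ are those numbered up to $q_{t-1}$, and a sequence is {\bf admissible} if
$i_t\leq q_{t-1}$ for all $t$.\footnote{This is the convention described in
words in \cite[\S 3.2]{SJKC}, where the second expert is usable from round
$\tau+1$.  The formulas there have $i_t\leq q_t$, which would let the comparison
sequence use an expert before the forecaster gives it any weight.  That must be
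an indexing slip: with $\tau=n=\eta=1$, $\alpha=1/2$ and $i_1=2$, the regret can
be $1$, while the bound is $\ln 2+1/8<1$.}  In particular $i_1=1$.

\subsection{Fixed shares over the growing ensemble}

The forecaster of \cite{SJKC} has a learning rate $\eta$ and a sharing rate
$\alpha$.  It starts from $w_{1,0}=1$, keeps $w_{i,t}=0$ for $i>q_t$, and for
$i\leq q_t$ sets
\begin{equation}
  v_{i,t}=w_{i,t-1}e^{-\eta\ell_{i,t}}, \qquad
  w_{i,t}=(1-\alpha)v_{i,t}+\frac{\alpha}{q_t}\sum_{j=1}^{q_t} v_{j,t}.
  \label{eqn:update}
\end{equation}
(A newcomer has $w_{i,t-1}=0$, so its loss in round $t$ is immaterial.)  We call
$u_{i,t}=w_{i,t}/\sum_j w_{j,t}$ the {\bf share} of expert $i$.  The forecast is
$\hat p_t=\sum_i u_{i,t-1}f_{i,t}$.

\subsection{Regret bounds}
\label{sec:bounds}

Theorem 2 of \cite{SJKC} is the case $q_t=1+\lfloor t/\tau\rfloor$,
$m=\sigma(i_1^n)$ of the following.

\begin{theorem}
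  Let $\eta>0$, $0<\alpha<1$, and let $0\leq m<n$ be integers.  Whatever the
  outcomes, every admissible sequence with $\sigma(i_1^n)\leq m$ satisfies
  \begin{equation}
    R(i_1^n)\leq\frac{m}{\eta}\ln q_n
    -\frac{1}{\eta}\ln\left(\alpha^m(1-\alpha)^{n-m}\right)+\frac{\eta}{8}n.
    \label{eqn:bound}
  \end{equation}
  \label{thm:main}
\end{theorem}

\paragraph{Proof} (compare \cite[Lemma 1 and Theorem 2]{CGLS}):
By Eq.\ \ref{eqn:update}, $\sum_i w_{i,t}=\sum_i v_{i,t}$, so for $i\leq q_t$
\begin{equation}
  u_{i,t}=(1-\alpha)\,\pi_{i,t}(\eta)+\frac{\alpha}{q_t},
  \qquad\text{where}\quad
  \pi_{i,t}(s)=\frac{u_{i,t-1}e^{-s\ell_{i,t}}}{\sum_j u_{j,t-1}e^{-s\ell_{j,t}}}.
  \label{eqn:shares}
\end{equation}
Fix $t$ and put $g(s)=\ln\pi_{i_t,t}(s)$, which is finite because available
experts have positive shares.  If $X$ is the round-$t$ loss of an expert drawn
from $\pi_{\cdot,t}(s)$, differentiation gives
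\[
  g'(s)=\E X-\ell_{i_t,t}, \qquad
  -g''(s)=\Var X\leq\E\left(X-\tfrac12\right)^2\leq\tfrac14 .
\]
Convexity of the loss gives $g'(0)\geq r_t$, so by Taylor's theorem
\begin{equation}
  \ln\pi_{i_t,t}(\eta)\geq\ln u_{i_t,t-1}+\eta r_t-\frac{\eta^2}{8}.
  \label{eqn:taylor}
\end{equation}

Set $i_{n+1}=i_n$, and mark $m$ of the $n$ rounds, including all those with
$i_{t+1}\neq i_t$.  Let $c_t=\alpha/q_n$ in marked rounds and $c_t=1-\alpha$ in
the others.  Then $u_{i_{t+1},t}\geq c_t\,\pi_{i_t,t}(\eta)$: in an unmarked
round keep the first term of Eq.\ \ref{eqn:shares}, and in a marked round keep
the second and use $\pi_{i_t,t}(\eta)\leq1$.  With Eq.\ \ref{eqn:taylor}, this
gives
\[
  \ln u_{i_{t+1},t}-\ln u_{i_t,t-1}\geq\eta r_t-\frac{\eta^2}{8}+\ln c_t .
\]
Sum over $t$.  Since $u_{i_1,0}=1$, the left side telescopes to
$\ln u_{i_{n+1},n}\leq0$.  Hence
\[
  0\geq\eta R(i_1^n)-\frac{\eta^2}{8}n+m\ln\frac{\alpha}{q_n}+(n-m)\ln(1-\alpha),
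\]
which is Eq.\ \ref{eqn:bound}. $\Box$

\medskip

{\em Comment:} The endpoints $\alpha\in\{0,1\}$ are trivial.  The bound is then
infinite unless $\alpha=m=0$, in which case the forecaster and the comparison
sequence both follow expert 1.

The tuned bound \cite[Corollary 1]{SJKC} follows as it does there.  Let
$H(p)=-p\ln p-(1-p)\ln(1-p)$.

\begin{corollary}
  For $0<m<n-1$, take $\alpha=m/(n-1)$ and $\eta=\sqrt{8B/n}$, where
  \[
    B=(n-1)H(\alpha)-\ln(1-\alpha)+m\ln q_n .
  \]
  Then $R(i_1^n)\leq\sqrt{nB/2}$ for every admissible sequence of size at most
  $m$.
\end{corollary}

\paragraph{Proof} Since $(n-1)H(\alpha)=-m\ln\alpha-(n-1-m)\ln(1-\alpha)$, the
right side of Eq.\ \ref{eqn:bound} is $B/\eta+\eta n/8=\sqrt{nB/2}$. $\Box$

\medskip

{\em Remark 1:} We could have taken $c_t=\alpha/q_t$ in marked rounds.  A switch
is thus charged only for the experts present when it is made.

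{\em Remark 2:} If the available experts' losses in round $t$ lie in an interval
of length $D_t$, centering $X$ at its midpoint replaces $\eta n/8$ by
$\frac{\eta}{8}\sum_t D_t^2$.

\section{Example: A Rotating Ensemble}
\label{sec:example}

Apart from Eq.\ \ref{eqn:taylor}, the proof is bookkeeping.  That step amounts
to proving Hoeffding's lemma \cite{Hoeffding},
$\ln\E e^{-\eta X}\leq-\eta\E X+\eta^2/8$ for $X\in[0,1]$.  One might hope that
something weaker would do, since the weights need not be in their worst
configuration in every round.  But an adversary can hold them there, so the
regret bound gives back the lemma with no loss in the constant.

\begin{theorem}
  Fix $\eta>0$ and a schedule with $q_t\to\infty$, and let $\mathcal{D}=[0,1]$
  and $\ell(f,y)=f$.  Suppose that Eq.\ \ref{eqn:bound}, with $m=0$ and with
  $\gamma n$ in place of $\eta n/8$, holds for all $n$, all $\alpha\in(0,1)$ and
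  all expert forecasts.  Then $\ln\E e^{-\eta X}\leq-\eta\E X+\eta\gamma$ for
  every random variable $X\in[0,1]$.
  \label{thm:converse}
\end{theorem}

\paragraph{Proof} With this $\ell$ we may assign the experts' losses freely, and
the forecaster suffers their weighted mean.  Fix integers $0<k<K$.  Group the
experts by their index modulo $K$, and always give equal losses within a group.
In each round the vector of group shares is exponentially reweighted, and then
mixed with some probability vector in proportions $1-\alpha$ and $\alpha$.

Let $a$ be the probability vector proportional to $(e^{-\eta j/K})_{j=0}^{K-1}$.
Its entries are at least $\delta=e^{-\eta}/K$.  Reweighting with loss 1 on the
$k$ largest entries, and 0 on the rest, shifts $a$ cyclically by $k$ places.  If
this rotation is repeated, each group loses $k$ in every $K$ rounds, while the
weighted mean loss in every round is
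\[
  \mu=\frac{1-e^{-\eta k/K}}{1-e^{-\eta}} .
\]

To make the forecaster follow this orbit, take $n$ large and $\alpha=n^{-2}$.
For a positive probability vector $b$, put $x_j=\ln(b_j/a_j)$, and let
$d=\max x-\min x$ be its distance from $a$ in Hilbert's projective metric.  Three
facts hold for $a$ and for each of its cyclic shifts.
\begin{enumerate}
\item[(i)] Reweighting $a$ and $b$ with the same losses leaves $d$ unchanged.
\item[(ii)] Reweighting $b$ alone, with losses $\min\{1,(x_j-\min x)/\eta\}$,
  changes $d$ to $\max\{d-\eta,0\}$.
\item[(iii)] Mixing $b$ raises $d$ by at most
  $\epsilon=\ln\frac{1+\alpha/\delta}{1-\alpha}=O(n^{-2})$.  Indeed, the largest
  ratio $b_j/a_j$ is at least 1 and grows by at most $\alpha/\delta$, while every
  ratio keeps at least a fraction $1-\alpha$ of its value.
\end{enumerate}
At the first $t$ with $q_t\geq K$, each group has share at least $\alpha/q_t$, so
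the group shares are within $O(\ln n)$ of $a$.  By (ii) and (iii), $O(\ln n)$
further rounds bring them within $\epsilon$.  From then on, play the rotation.
By (i) and (iii) they stay within $n\epsilon=O(1/n)$ of the rotating vector, so
the forecaster loses at least $e^{-n\epsilon}\mu$ per round.

The regret against expert 1 is therefore at least $n(\mu-k/K)-O(\ln n)$, while by
hypothesis it is at most $\gamma n+O(1/n)$.  So $\mu-k/K\leq\gamma$, that is,
\[
  \ln\left(1-\mu+\mu e^{-\eta}\right)=-\eta k/K\leq-\eta\mu+\eta\gamma .
\]
As $k/K$ varies, these values of $\mu$ are dense in $[0,1]$, so the inequality
between the outer terms holds for $\mu=\E X$.  To finish, take expectations in
$e^{-\eta X}\leq1-X+Xe^{-\eta}$. $\Box$

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

The forecaster, the bound and its tuning are due to Shalizi et al.\ \cite{SJKC}.
Their proof follows \cite[\S 5.2]{PLG}, and the view of fixed shares as a mixture
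over sequences goes back to Vovk \cite{Vovk}.  Mourtada and Maillard \cite{MM}
allow arbitrary arrival times and remove the need for tuning, for exp-concave
losses, using Markov priors on sequences.  Hu \cite{Hu} treats bounded losses
with a sharing distribution that may change in every round, again through sums
over sequences.  Our proof needs no prior on sequences, no second forecaster, no
equivalence theorem and no imported regret bound.

The closest arguments to ours were written for fixed ensembles, and the central
idea is theirs.  Herbster and Warmuth \cite{HW} follow the comparison expert's
weight through each segment between switches, and set the result against a
separate bound on the total weight.  Adamskiy et al.\ \cite{AKCV} bound the
regret on an interval and then add over segments.  Bousquet and Warmuth
\cite{BW} and Cesa-Bianchi et al.\ \cite{CGLS} telescope logarithms of weights
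against sequences of weight vectors.  The last of these is the nearest: Eq.\
\ref{eqn:taylor} is its Lemma 1 at a vertex of the simplex, and our sum is a
scalar form of the one in its Theorem 2.  Its Theorem 3 even allows sharing
distributions like ours, but it assumes a uniform start and has an extra
logarithmic term, so it does not give Eq.\ \ref{eqn:bound} as stated.

Compared with these arguments, we do without the division into segments, or the
coordinate-by-coordinate treatment of comparison vectors, and we prove the
one-round inequality in place.  This saving is more modest than the saving over
\cite{SJKC,MM,Hu}; it comes from streamlining a known method, and we claim no new
technique for it.

Two smaller debts remain.  Bounding a second derivative by a variance is the
textbook proof of Hoeffding's lemma \cite[Lemma 2.2]{BLM}, and reading regret as
the slope of a log-share is familiar from exponential weights in continuous time
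\cite{Sorin}.  Adversaries which return the weights to their starting
configuration, as in \S\ref{sec:example}, are used for lower bounds in
\cite{GPS}.  We do not know of an earlier statement of Theorem
\ref{thm:converse}.

\subsection{Conclusion}

The regret bound for growing ensembles depends on two properties of the sharing
step: each expert keeps a fraction $1-\alpha$ of its reweighted share, and each
member of the ensemble receives at least $\alpha/q_t$.  Neither refers to when an
expert arrived, so a switch to a newcomer is handled exactly like any other
switch.  Any other rule for setting the shares, including one which favors
newcomers, obeys the same bound by the same proof so long as it keeps these two
properties.

\begin{thebibliography}{99}

\bibitem{AKCV}
Dmitry Adamskiy, Wouter~M. Koolen, Alexey Chernov, and Vladimir Vovk.
\newblock A closer look at adaptive regret.
\newblock {\em Journal of Machine Learning Research}, 17(23):1--21, 2016.

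\bibitem{BLM}
St{\'e}phane Boucheron, G{\'a}bor Lugosi, and Pascal Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{BW}
Olivier Bousquet and Manfred~K. Warmuth.
\newblock Tracking a small set of experts by mixing past posteriors.
\newblock {\em Journal of Machine Learning Research}, 3:363--396, 2002.

\bibitem{CGLS}
Nicol{\`o} Cesa-Bianchi, Pierre Gaillard, G{\'a}bor Lugosi, and Gilles Stoltz.
\newblock Mirror descent meets fixed share (and feels no regret).
\newblock In {\em Advances in Neural Information Processing Systems 25}, 2012.
\newblock arXiv:1202.3323.

\bibitem{PLG}
Nicol{\`o} Cesa-Bianchi and G{\'a}bor Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{GPS}
Nick Gravin, Yuval Peres, and Balasubramanian Sivan.
\newblock Tight lower bounds for multiplicative weights algorithmic families.
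\newblock In {\em International Colloquium on Automata, Languages, and
  Programming}, 2017.

\bibitem{HW}
Mark Herbster and Manfred~K. Warmuth.
\newblock Tracking the best expert.
\newblock {\em Machine Learning}, 32:151--178, 1998.

\bibitem{Hoeffding}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Hu}
Hongkai Hu.
\newblock Policy-controlled generalized share: A general framework with a
  {Transformer} instantiation for strictly online switching-oracle tracking.
\newblock arXiv:2603.28198, 2026.

\bibitem{MM}
Jaouad Mourtada and Odalric-Ambrym Maillard.
\newblock Efficient tracking of a growing number of experts.
\newblock In {\em Algorithmic Learning Theory}, PMLR 76, 2017.
\newblock arXiv:1708.09811.

\bibitem{SJKC}
Cosma~Rohilla Shalizi, Abigail~Z. Jacobs, Kristina~Lisa Klinkner, and Aaron
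  Clauset.
\newblock Adapting to non-stationarity with growing expert ensembles.
\newblock arXiv:1103.0949, 2011.

\bibitem{Sorin}
Sylvain Sorin.
\newblock Exponential weight algorithm in continuous time.
\newblock {\em Mathematical Programming}, 116:513--528, 2009.

\bibitem{Vovk}
Vladimir Vovk.
\newblock Derandomizing stochastic prediction strategies.
\newblock {\em Machine Learning}, 35:247--282, 1999.

\end{thebibliography}

\end{document}
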